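# What Does a Distributionally Robust Data Join Hedge Against?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose one sample records features $x$ with a binary label $y$, and an independent sample from the same population records $x$ with auxiliary features $a$. The distributionally robust data join of Awasthi, Jung and Morgenstern trains against all joint distributions within Wasserstein distance $r_P$ of the first sample and $r_A$ of the second. No record contains both $a$ and $y$. What, then, does a choice of radii assume about their relationship?

We show that it assumes a bound on conditional mutual information. Let $x$ have dimension $d$, and let $r_A+r_P$ be $1+t/d$ times its smallest feasible value. As the samples grow, the ambiguity set becomes the set of distributions with the correct two marginals and $I(A;Y\mid X)\le t$, up to an error $O(\log^2 d/\sqrt d)$ in $t$. If the density of $x$ is not uniform, the information carries an explicit weight. Thus an unregularized transport constraint acts as an entropic one. A relative change of about $(\log 2)/d$ in the radii takes the method from assuming conditional independence to assuming nothing about the dependence.

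## 1 Introduction

One hospital records routine measurements $x$ and a diagnosis $y$. Another records the same measurements and a laboratory test $a$, for different patients. How should the test enter a predictor of the diagnosis?

The data cannot identify the dependence between $a$ and $y$ given $x$. There are two classical responses. One assumes conditional independence. The other allows every distribution with the two observed marginals, a set known as the Fréchet class.

Awasthi, Jung and Morgenstern (2022) propose a third response. They place Wasserstein balls of radii $r_A$ and $r_P$ around the two datasets, and minimize the worst-case loss over the joint distributions compatible with both. They prove that this ambiguity set is nonempty exactly when $r_A+r_P\ge\Delta_n$, where $\Delta_n$ is the cost of optimally matching the two sets of feature vectors.

We ask what the set contains above this threshold. For samples from a common population, $\Delta_n\to0$, so one might expect all radii comparable to $\Delta_n$ to give the same limit. They do not. The adversary can spend the slack $r_A+r_P-\Delta_n$ on pairing records with slightly more distant partners, chosen for their labels. We determine how much dependence this buys.

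For example, let $A$ and $Y$ be fair signs, each independent of a uniform $X$. To force $A=Y$, the adversary must solve two matching problems of half the size. This multiplies the cost by $2^{1/d}\approx1+(\log2)/d$. Mixing that matching with the optimal one produces correlation $c$ at a relative price of about $c(\log 2)/d$. Our theorem shows that the best price as $d\to\infty$ is $(I+o(1))/d$, where $I=c^2/2+O(c^4)$ is the mutual information of the two signs. Weak dependence is much cheaper than mixing suggests.

Our contributions are the following.

1. **The Two Extremes (Theorem 3.1).** For $d\ge3$ and $p$-norms with $1<p<\infty$, slack $o(n^{-1/d})$ collapses the whole ambiguity set to the conditionally independent distribution. In every dimension, vanishing slack much larger than $n^{-1/d}$ gives the Fréchet class.
2. **The Information Ball (Theorems 3.2 and 3.3).** Between these extremes, the ambiguity set is a conditional mutual information ball, up to an error that depends only on $d$. We make no smoothness assumptions. This is our main result.
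3. **Application to Learning (Section 4).** We determine which radii cover the true distribution, and identify the objective that the join minimizes in large samples.

### 1.1 Related Work

**Distributionally Robust Optimization:** Fan, Park and Xu (2023) prove duality and continuity results for Wasserstein balls around overlapping marginals. Rychener et al. (2024) study tractability, stability and statistical guarantees for intersections of Wasserstein balls. Şen et al. (2026) develop tractable approximations for general intersections. To our knowledge, no earlier work describes the ambiguity set when the slack is on the scale of the distance between neighboring records.

**Statistical Matching:** It is well known that matching records on $x$ alone imposes conditional independence (see D'Orazio, Di Zio and Scanu, 2006). Theorem 3.1(a) must control all near-optimal matchings at once, including those chosen after seeing $a$ and $y$. The closest statistical result is due to Lin et al. (2025). They penalize covariate mismatch in a transport problem, prove consistency for a fixed penalty, and recover the sharp conditional bounds as the penalty grows. Our elementary Theorem 3.1(b) is a counterpart of that result. Koo, Lim and Sohn (2026) go beyond conditional independence using Schrödinger bridges, where entropy is part of the model. The join contains no entropy term.

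**Entropy in Matching Markets:** Mutual information appears in matching markets with logit preference shocks (Choo and Siow, 2006; Galichon and Salanié, 2022). Menzel (2015) derives logit limits for large stable matchings. The phenomenon here is analogous, but it is produced by the geometry of the sample.

**Random Matching:** The cost $\Delta_n$ has been studied by Ajtai, Komlós and Tusnády (1984), Talagrand (1992) and Dobrić and Yukich (1995), among others. Houdayer, Boutet de Monvel and Martin (1998) give numerical and heuristic evidence that it approaches a mean-field value in high dimension. Our question concerns matchings with a prescribed joint law of marks.

We borrow several tools. The Poisson-weighted tree comes from the analysis of random assignment by Aldous (2001). Holroyd, Martin and Peres (2017) used it to approximate high-dimensional space for stable matchings. Our algorithm on the tree is a smoothed auction (Bertsekas, 1988), in the spirit of local algorithms for linear programs (Kuhn, Moscibroda and Wattenhofer, 2006). Dyadic matching is standard (e.g., Boutet de Monvel and Martin, 2002).

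## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=[0,1]^d$ carry a $p$-norm $\|\cdot\|$, $1\le p\le\infty$, whose unit ball has Lebesgue measure $v$. Let $\mathcal A$ be a compact metric space and let $\mathcal Y=\{\pm1\}$. For fixed $\kappa_A,\kappa_P>0$, we write $D$ for the 1-Wasserstein distance induced by
$$\|x-x'\|+\kappa_A\operatorname{dist}(a,a')+\kappa_P|y-y'|.$$
Absent coordinates are omitted when we compare marginals.

The population $P$ is a distribution on $\mathcal X\times\mathcal A\times\mathcal Y$ under which $X$ has a bounded density $\rho$. We observe independent i.i.d. samples
$$S_A=\{(x_i^A,a_i)\}_{i=1}^n\ \text{ from }P_{XA},\qquad S_P=\{(x_j^P,y_j)\}_{j=1}^n\ \text{ from }P_{XY},$$
with empirical distributions $\tilde P_{S_A}$ and $\tilde P_{S_P}$.

Logarithms are natural, and constants in $O(\cdot)$ are absolute. The symbols $o_P$, $O_P$ and "w.h.p." (with probability tending to one) refer to $n\to\infty$ with everything else fixed. For random sets of distributions, we write $U_n\sqsubset V_n$ if
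$$\sup_{Q\in U_n}\inf_{Q'\in V_n}D(Q,Q')=o_P(1).$$
We write $U_n\to V$ if $U_n\sqsubset V$ and $V\sqsubset U_n$.

### 2.2 The Data Join and Its Candidate Limits

The ambiguity set of the join is
$$W_n=\{Q: D(Q_{XA},\tilde P_{S_A})\le r_A,\ D(Q_{XY},\tilde P_{S_P})\le r_P\}.$$
The radii may depend on the data, and we put $r=r_A+r_P$.

The Fréchet class is the compact set $\mathcal F=\{Q:Q_{XA}=P_{XA},\ Q_{XY}=P_{XY}\}$. Let $P^\perp\in\mathcal F$ be the member under which $A$ and $Y$ are independent given $X$.

For $Q\in\mathcal F$, let $Q_x$ be the law of $(A,Y)$ given $X=x$, and let $I(Q_x)$ be its mutual information. Define
$$Z=\int\rho^{1-1/d},\qquad \omega(x)=\frac{\rho(x)^{-1/d}}Z,\qquad J(Q)=\mathbb E\big[\omega(X)I(Q_X)\big]\in[0,\log2].$$
If $X$ is uniform on its support, then $J(Q)=I_Q(A;Y\mid X)$. If the nonzero values of $\rho$ are within a factor $B$ of each other, the two quantities agree within a factor $B^{1/d}$. The **information ball** is
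$$K(t)=\{Q\in\mathcal F:J(Q)\le\max(t,0)\}.$$
In particular, $K(0)=\{P^\perp\}$ and $K(\log2)=\mathcal F$.

## 3 The Limiting Ambiguity Set

Section 3.1 replaces $W_n$ by a set of matchings. Section 3.2 locates the range of radii over which this set changes. Section 3.3 computes the price of each $Q\in\mathcal F$ within that range. Full proofs are in Appendices B and C.

### 3.1 Formulation through Matching

A *coupling* is a nonnegative matrix $\pi$ whose rows and columns sum to $1/n$. We identify permutations with their couplings. Put
$$c(\pi)=\sum_{i,j}\pi_{ij}\|x_i^A-x_j^P\|,\qquad Q_\pi=\sum_{i,j}\pi_{ij}\,\delta_{(x_i^A,a_i,y_j)},\qquad\Delta_n=\min_\pi c(\pi).$$
The first statement below follows the feasibility argument of Awasthi et al.

**Lemma 3.1.** *If $r\ge\Delta_n$, then $W_n$ is within Hausdorff distance $r$ of $\{Q_\pi:c(\pi)\le r\}$. If also $r=o_P(1)$, then $\{P^\perp\}\sqsubset W_n\sqsubset\mathcal F$.*

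### 3.2 The Two Extremes

**Theorem 3.1.** *Suppose $\Delta_n\le r=o_P(1)$, and let $s_n=n^{1/d}(r-\Delta_n)$.*

*(a) If $d\ge3$, $1<p<\infty$ and $s_n\to0$ in probability, then $W_n\to\{P^\perp\}$.*

*(b) For any $d$ and $p$, if $s_n\to\infty$ in probability, then $W_n\to\mathcal F$.*

For $X$ uniform on $[0,1]^d$ with $d\le2$, we have $n^{1/d}\Delta_n\to\infty$ in probability. This follows from Donsker's theorem for $d=1$ and from Ajtai et al. for $d=2$. In these dimensions, every choice $r=\lambda\Delta_n$ with fixed $\lambda>1$ therefore gives the whole Fréchet class.

### 3.3 The Price of Dependence

Write $h_n=(nv)^{-1/d}$ and $\gamma=\log^2d/d^{3/2}$.

**Theorem 3.2.** *There are absolute constants $C_0,d_0$ and numbers $\beta=\beta(d,p)=1+O(\log d/d)$ such that the following hold for all $d\ge d_0$, all $P$ and all $Q\in\mathcal F$.*

*(a) For every $\delta>0$, w.h.p. some coupling with $D(Q_\pi,Q)\le\delta$ has*
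$$c(\pi)\le Zh_n\big(\beta+J(Q)/d+C_0\gamma\big).$$

*(b) For some $\delta>0$, w.h.p. every coupling with $D(Q_\pi,Q)\le\delta$ has*
$$c(\pi)\ge Zh_n\big(\beta+J(Q)/d-C_0\gamma\big).$$

*Proof Sketch.* Work near a point $x$. Let $q=Q_x$ have marginals $q_A,q_Y$, and let $k=dq/d(q_A\otimes q_Y)$. Divide the length of each pair $(i,j)$ by $k(a_i,y_j)^{1/d}$. For a record with mark $a$, this multiplies the intensity of nearby partners with label $y$ by $k(a,y)$.

Because $k$ integrates to one in each variable, the total intensity is unchanged on both sides. In high dimension the graph of short pairs is locally a tree. On that tree, the tilted lengths have the same joint law as the original lengths, and given all of them, each edge has marks distributed as $q$.

A local matching rule applied to the tilted lengths therefore produces the law $q$. Undoing the tilt multiplies its cost by $\mathbb E_qk^{1/d}\approx1+I(q)/d$. We construct such a rule together with a dual certificate, which gives the lower bound. It remains to match the leftover mass at relative cost $o(1/d)$ without changing $q$. ∎

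**Theorem 3.3 (Main Theorem).** *There are absolute constants $C,d_0$ such that the following holds with $\varepsilon_d=C\log^2d/\sqrt d$. Let $d\ge d_0$ and $t\ge0$, and choose any radii with*
$$r_A+r_P=\Big(1+\frac td\Big)\Delta_n.$$
*Then*
$$K(t-\varepsilon_d)\ \sqsubset\ W_n\ \sqsubset\ K(t+\varepsilon_d).$$

These bounds do not depend on $p$, $\kappa_A$, $\kappa_P$, or on how $r$ is divided between the two radii. Since $\Delta_n$ is computed from the data, choosing the radii for a given $t$ requires no density estimate.

## 4 Application: Robust Learning

We use the setting of Theorem 3.3 throughout this section.

**Corollary 4.1 (Coverage).** *If $t\ge J(P)+\varepsilon_d$, the distance from $P$ to $W_n$ is $o_P(1)$. If $t<J(P)-\varepsilon_d$, this distance is w.h.p. bounded below by a positive constant. If $t\ge\log2+\varepsilon_d$, then $W_n\to\mathcal F$.*

**Corollary 4.2 (Objective).** *Let $\Theta$ be compact, let $\ell(\theta,x,a,y)$ be continuous with values in $[0,B]$, and put $R_t(\theta)=\sup_{Q\in K(t)}\mathbb E_Q\ell$. For $t>0$,*
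$$\sup_{\theta\in\Theta}\Big|\sup_{Q\in W_n}\mathbb E_Q\ell-R_t(\theta)\Big|\le\frac{B\varepsilon_d}{t}+o_P(1).$$

The proofs are in Appendix C.5.

For the logistic loss $\ell=\log(1+e^{-y(\langle\theta_1,x\rangle+\langle\theta_2,a\rangle)})$ with Euclidean auxiliary features, the adversary in $R_t$ is explicit. For $\tau>0$, define $Q^\tau\in\mathcal F$ by
$$\operatorname{logit}Q^\tau(Y=1\mid x,a)=b(x)-\frac{\langle\theta_2,a\rangle}{\tau\omega(x)},$$
where $b(x)\in[-\infty,\infty]$ is chosen to reproduce $P(Y=1\mid x)$. For each $x$, the function $\log(dQ_x^\tau/dP_x^\perp)-\ell/(\tau\omega(x))$ is a function of $a$ plus a function of $y$. Hence, on $\mathcal F$,
$$\mathbb E_Q\ell-\tau J(Q)=\text{const}-\tau\,\mathbb E\big[\omega(X)\,\mathrm{KL}(Q_X\,\|\,Q_X^\tau)\big].$$
So $Q^\tau$ attains $R_t(\theta)$ at $t=J(Q^\tau)$. The adversary answers a logistic model with another one in which the auxiliary coefficients point in the opposite direction.

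## References

- M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 2001.
- P. Awasthi, C. Jung, J. Morgenstern. Distributionally robust data join. arXiv, 2022.
- D. Bertsekas. The auction algorithm. *Annals of Operations Research*, 1988.
- J. Boutet de Monvel, O. Martin. Almost sure convergence of the minimum bipartite matching functional in Euclidean space. arXiv:math/0205140, 2002.
- E. Choo, A. Siow. Who marries whom and why. *Journal of Political Economy*, 2006.
- V. Dobrić, J. Yukich. Asymptotics for transportation cost in high dimensions. *Journal of Theoretical Probability*, 1995.
- M. D'Orazio, M. Di Zio, M. Scanu. *Statistical Matching: Theory and Practice*. Wiley, 2006.
- Y. Fan, H. Park, G. Xu. Quantifying distributional model risk in marginal problems via optimal transport. arXiv:2307.00779, 2023.
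- A. Galichon, B. Salanié. Cupid's invisible hand. *Review of Economic Studies*, 2022.
- A. Holroyd, J. Martin, Y. Peres. Stable matchings in high dimensions via the Poisson-weighted infinite tree. arXiv:1708.04519, 2017.
- J. Houdayer, J. Boutet de Monvel, O. Martin. Comparing mean field and Euclidean matching problems. arXiv:cond-mat/9803195, 1998.
- E. Koo, T. Lim, J. Sohn. Statistical matching via Schrödinger bridge beyond conditional independence. arXiv:2606.22770, 2026.
- F. Kuhn, T. Moscibroda, R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- E. Lieb, M. Loss. *Analysis*. AMS, 2001.
- S. Lin, Z. Gao, J. Blanchet, P. Glynn. Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164, 2025.
- K. Menzel. Large matching markets as two-sided demand systems. *Econometrica*, 2015.
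- Y. Rychener, A. Esteban-Pérez, J. Morales, D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.
- B. Şen, A. Selvi, J. Pauphilet, D. Kuhn. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495, 2026.
- M. Talagrand. Matching random samples in many dimensions. *Annals of Applied Probability*, 1992.

## A Limitations

We let $n\to\infty$ at fixed $d$ and give no finite-sample rate. The constant $d_0$ in our proof is very large, and we do not claim that the rate $\varepsilon_d$ is optimal. For $3\le d<d_0$ we locate the transition but do not determine its shape. The two samples are independent, equal in size, and drawn from the same feature distribution. Datasets that share individuals are outside this model.

## B Missing Details from Sections 3.1 and 3.2

### B.1 Three Estimates

For a signed measure $S$ on $\mathcal X$, let
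$$\|S\|_*=\sup\Big\{\int F\,dS: F\text{ is 1-Lipschitz},\ F(0)=0\Big\}\le d\,|S|(\mathcal X).$$
By Kantorovich–Rubinstein duality, measures $\mu,\nu$ of equal mass have optimal transport cost $\|\mu-\nu\|_*$. A *partial plan* between $\mu$ and $\nu$ is a measure on pairs whose marginals are at most $\mu$ and $\nu$.

**Lemma B.1.** *Let $\mu,\nu$ be finite measures on a cube $C$, and let $\mathcal D_l$ be its partition into $2^{ld}$ cubes of side $\lambda_l$. For any $l^*\ge0$, some partial plan moves mass $\min(\mu(C),\nu(C))$ at cost at most*
$$d\lambda_{l^*}\nu(C)+2d\sum_{l=1}^{l^*}\lambda_l\sum_{B\in\mathcal D_l}|\mu(B)-\nu(B)|.$$

*Proof.* Match as much mass as possible inside the cubes of level $l^*$, then inside those of level $l^*-1$, and so on. After level $l$, the mass left in $B\in\mathcal D_l$ is $|\mu(B)-\nu(B)|$. Mass matched at the next level travels at most $2d\lambda_l$. ∎

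**Lemma B.2.** *Let $d\ge3$. Let $(x_i,\tilde x_i)$, $i\le2n$, be independent pairs in $\mathcal X$. Suppose that the $x_i$ share one law, the $\tilde x_i$ share another, and $\Pr(x_i\ne\tilde x_i)\le\alpha$. Put*
$$S=\frac1n\sum_{i\le n}(\delta_{x_i}-\delta_{\tilde x_i})-\frac1n\sum_{i>n}(\delta_{x_i}-\delta_{\tilde x_i}).$$
*Then $\mathbb E\|S\|_*\le C_d\sqrt\alpha\,n^{-1/d}$, where $C_d$ depends only on $d$. In particular, $\mathbb E\Delta_n\le C_dn^{-1/d}$.*

*Proof.* We have $\mathbb ES=0$ and $\sum_{B\in\mathcal D_l}\mathbb ES(B)^2\le4\alpha/n$. By Cauchy–Schwarz,
$$\sum_{B\in\mathcal D_l}\mathbb E|S(B)|\le2\sqrt{2^{ld}\alpha/n}.$$
The positive and negative parts of $S$ have equal mass, with mean at most $2\alpha$. Apply Lemma B.1 to them with $2^{l^*}\in[n^{1/d},2n^{1/d})$ and sum the geometric series. For the last claim, take $\tilde x_i=0$ and $\alpha=1$. ∎

Let $\mathcal G$ be the σ-field generated by all feature vectors, and let $\bar p(x)=P(Y=1\mid x)$.

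**Lemma B.3.** *Let $r'=o_P(1)$, and let $F$ be measurable with $|F|\le1$. Uniformly over permutations $\sigma$ with $c(\sigma)\le r'$,*
$$\frac1n\sum_i|\bar p(x_i^A)-\bar p(x^P_{\sigma(i)})|=o_P(1).\tag{1}$$
*If $T$ is a $\mathcal G$-measurable set of such permutations with $\log|T|=o_P(n)$, then*
$$\max_{\sigma\in T}|\mathbb E_{Q_\sigma}F-\mathbb E_{P^\perp}F|=o_P(1).$$

*Proof.* Approximate $\bar p$ within $\delta$ in $L^1(\rho)$ by a Lipschitz function. The law of large numbers on each sample bounds the left side of (1) by $2\delta+o_P(1)$. This proves (1).

For a fixed permutation, the conditional mean of $\mathbb E_{Q_\sigma}F$ given $\mathcal G$ differs from $\frac1n\sum_i\mathbb E_{P^\perp}[F\mid x_i^A]$ by at most twice the left side of (1). The latter average converges to $\mathbb E_{P^\perp}F$. Given $\mathcal G$, the $n$ summands of $\mathbb E_{Q_\sigma}F$ are independent. Hoeffding's inequality bounds the conditional probability of a deviation $\delta$ anywhere in $T$ by $2|T|e^{-n\delta^2/2}=o_P(1)$. ∎

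By compactness, finitely many test functions control $D$ to any fixed accuracy. So Lemma B.3 gives $\max_{\sigma\in T}D(Q_\sigma,P^\perp)=o_P(1)$.

### B.2 Proof of Lemma 3.1

Given $Q\in W_n$, glue its two optimal transport plans along $Q$. This gives uniform random indices $i,j$ coupled with $(X,A,Y)\sim Q$. Let $\pi$ be the law of $(i,j)$. The triangle inequality gives $c(\pi)\le r$. Comparing $(x_i^A,a_i,y_j)$ with $(X,A,Y)$ gives $D(Q_\pi,Q)\le r$.

Conversely, suppose $c(\pi)\le r$. Move the feature vector of the $(i,j)$ term of $Q_\pi$ to $x_i^A+(r_A/r)(x_j^P-x_i^A)$. The result lies in $W_n$ and is within $r_A$ of $Q_\pi$.

If $r=o_P(1)$, the two marginals of members of $W_n$ converge uniformly to those of $P$. Compactness of the space of distributions gives $W_n\sqsubset\mathcal F$. Lemma B.3, applied to one optimal permutation, gives $\{P^\perp\}\sqsubset W_n$. ∎

### B.3 Proof of Theorem 3.1(a)

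Choose deterministic $\delta_n\to0$ with $s_n\le\delta_n^2$ w.h.p., and let
$$\mathcal N=\{\sigma:c(\sigma)\le\Delta_n+\delta_nn^{-1/d}\}.$$
By Birkhoff's theorem and Markov's inequality, w.h.p. every coupling of cost at most $r$ is a mixture of permutations with weight at least $1-\delta_n$ on $\mathcal N$.

Fix $\alpha>0$. Choose, $\mathcal G$-measurably, a maximal set $T\subseteq\mathcal N$ whose members differ pairwise in at least $\alpha n$ positions. Every member of $\mathcal N$ differs from some member of $T$ in fewer than $\alpha n$ positions. Since $\alpha$ is arbitrary, Lemmas 3.1 and B.3 reduce the theorem to showing $\log|T|=o_P(n)$.

Suppose instead that $\Pr(\log|T|\ge c_0n)\ge c_0>0$ along a subsequence. We will show that a small perturbation of the features then lowers the expected optimal cost, although it barely changes their law.

**The gradients are separated.** Put $\xi_{ij}=n^{1/d}(x_i^A-x_j^P)$, and let $g(\xi)$ be the gradient of the norm at $\xi\neq0$. Call $i$ *bad* if there are $j\ne j'$ with
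$$\|\xi_{ij}\|,\|\xi_{ij'}\|\le R,\qquad\|g(\xi_{ij})-g(\xi_{ij'})\|_2<\kappa.$$
The probability of this is at most $\|\rho\|_\infty^2$ times the Lebesgue measure of the set of such pairs of vectors. Since $1<p<\infty$, equal gradients have equal directions. So for fixed $R$, this measure tends to zero with $\kappa$.

Choose $R$ large and then $\kappa$ small. By Lemma B.2 and Markov's inequality, the following hold together with probability at least $c_0/2$:

- $\log|T|\ge c_0n$;
- every $\sigma\in\mathcal N$ has at most $\alpha n/4$ indices with $\|\xi_{i\sigma(i)}\|>R$;
- at most $\alpha n/4$ indices are bad.

On this event, the vectors $V_\sigma=(g(\xi_{i\sigma(i)}))_{i\le n}$, $\sigma\in T$, are pairwise at Euclidean distance at least $\kappa\sqrt{\alpha n}/2$.

Let $G,G'$ be standard Gaussian vectors in $(\mathbb R^d)^n$, independent of each other and of the data. Let $\sigma^*\in T$ minimize $\langle V_\sigma,G\rangle$. Sudakov's inequality (Ledoux and Talagrand, 1991) says that $M$ vectors at pairwise distance at least $a$ have expected Gaussian maximum at least a constant times $a\sqrt{\log M}$. The conditional mean of our minimum given $\mathcal G$ is never positive. Hence
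$$\mathbb E\langle V_{\sigma^*},G\rangle\le-c_1n$$
for some $c_1>0$ independent of $n$.

**Perturbation.** For $\zeta>0$, add $\zeta n^{-1/d}G_i$ to $x_i^A$ and $\zeta n^{-1/d}G_j'$ to $x_j^P$. Then clip all coordinates to $[0,1]$, which does not increase distances. Let $\tilde\Delta_n$ be the new optimal cost.

The norm is homogeneous and continuously differentiable away from zero. Therefore
$$\|\xi+H\|\le\|\xi\|+\langle g(\xi),H\rangle+\|H\|\,\chi(\|H\|/\|\xi\|)$$
for a nondecreasing function $\chi\le2$ with $\chi(0+)=0$. Put $H_i=G_i-G'_{\sigma^*(i)}$ and $m_i=\min_j\|\xi_{ij}\|$. Since $\sigma^*$ does not depend on $G'$, evaluating it on the perturbed points gives
$$n^{1/d}\,\mathbb E(\tilde\Delta_n-\Delta_n)\le\delta_n-c_1\zeta+\zeta\,\mathbb E\big[\|H_1\|\chi(\zeta\|H_1\|/m_1)\big].$$
Here each $H_i$ has law $N(0,2\,\mathrm{Id})$ and is independent of $\mathcal G$, while $\Pr(m_i\le u)\le\|\rho\|_\infty vu^d$. So the last expectation tends to zero with $\zeta$, uniformly in $n$. For a small fixed $\zeta$, the right side is eventually below $-c_1\zeta/2$.

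On the other hand, the perturbed features are i.i.d. Their law tends to $\rho$ in total variation, by continuity of translation in $L^1$. Lemma B.2, applied to a maximal coupling of the two laws, shows that the left side tends to zero. This is a contradiction. ∎

### B.4 Proof of Theorem 3.1(b)

By Lemma 3.1 and compactness, it suffices to approximate one $Q\in\mathcal F$. Independently draw $\tilde y_i\sim Q(\cdot\mid x_i^A,a_i)$. The triples $(x_i^A,a_i,\tilde y_i)$ are i.i.d. from $Q$.

Choose integers $M_n$ with $M_n^d=o(n)$ and $d/M_n\le r-\Delta_n$ w.h.p. Divide $\mathcal X$ into $M_n^d$ equal cubes. Start from a $\mathcal G$-measurable optimal permutation $\sigma$. In each cube, rearrange the partners of the $A$-records so that as many partner labels as possible agree with $\tilde y_i$. The cost grows by at most $d/M_n$.

The number of disagreements left in a cube is
$$\Big|\sum_i\big(\mathbf 1[\tilde y_i=1]-\mathbf 1[y_{\sigma(i)}=1]\big)\Big|,$$
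where the sum runs over its $A$-records. Given $\mathcal G$, the terms are independent, with means $\bar p(x_i^A)-\bar p(x^P_{\sigma(i)})$. The conditional mean of the overall fraction of disagreements is thus at most the left side of (1) plus $\sqrt{M_n^d/n}$. This is $o_P(1)$, so the law induced by the new permutation tends to $Q$. ∎

## C Missing Details from Section 3.3

Throughout, $d$ exceeds a sufficiently large absolute constant. Set
$$\epsilon=d^{-4},\quad b=d^{9/d},\quad b'=(d^9+d^8)^{1/d},\quad L=\Big\lfloor\frac d{2000\log d}\Big\rfloor,\quad m=2L+4.$$
Then $b=1+O(\log d/d)$, $b'-b=O(d^{-2})$ and $m\le d/(500\log d)$.

In Sections C.1–C.3 every point has mass one. The index $i$ refers to the $A$-side and $j$ to the $P$-side. We use the Mecke formula, which computes expected sums over Poisson points by inserting points and integrating against the intensity (Last and Penrose, 2017).

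### C.1 A Local Rule on the Tree

Let $\mathbb T$ be the following random tree with root $o$. Generations alternate between the two sides. Independently at each vertex, the lengths of the edges to its children form a Poisson process on $[0,b']$, with mean count $s^d$ in $[0,s]$. We write $\mathbb E_A$ or $\mathbb E_P$ according to the side of the root.

For a nonnegative function $F$ of the tree with a distinguished edge,
$$\mathbb E_A\sum_{j\sim o}F(o,j)=\mathbb E_P\sum_{i\sim o}F(i,o).\tag{2}$$
Indeed, by the Mecke formula both sides integrate $F$ over two independent trees joined by an edge.

**Lemma C.1.** *There is a rule, defined on locally finite bipartite graphs with edge lengths $s_{ij}\le b'$, that produces a partial plan $\pi$ and potentials $u_i,z_j\in[0,b]$ with $u_i+z_j\ge b-s_{ij}$. Its output at a vertex and the incident edges depends only on the depth-$m$ neighborhood of that vertex. On $\mathbb T$, the number*
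$$\beta:=b-\mathbb E_Au_o-\mathbb E_Pz_o$$
*equals $1+O(\log d/d)$, and*
$$\mathbb E_A\sum_j\pi_{oj}\ge1-2\epsilon,\qquad\mathbb E_A\sum_j\pi_{oj}s_{oj}\le\beta+O(\gamma).$$

*Proof.* Call an edge *short* if its length is at most $b$, and *long* otherwise.

**Short edges.** In this step, sums and degrees involve short edges only. Put $g_{ij}=b-s_{ij}$, $g_i^*=\max(0,\max_jg_{ij})$, $H_i=\log(1+\deg i)$ and $\eta=\log d/d^{3/2}$. Starting from $z^0=0$, define
$$u_i^\tau=\eta\log\Big(1+\sum_je^{(g_{ij}-z_j^\tau)/\eta}\Big),\qquad f_{ij}^\tau=e^{(g_{ij}-z_j^\tau-u_i^\tau)/\eta},$$
$$c_j^\tau=\max\Big(1,\sum_if_{ij}^\tau\Big),\qquad\pi_{ij}^\tau=f_{ij}^\tau/c_j^\tau,\qquad z_j^{\tau+1}=z_j^\tau+\eta\log c_j^\tau.$$
Each $\pi^\tau$ is a partial plan. The potentials are nonnegative and satisfy $u_i^\tau+z_j^\tau\ge g_{ij}$.

As $\tau$ grows, $z^\tau$ increases and $u^\tau$ decreases, so $f^{\tau+1}\ge\pi^\tau$. Once a vertex $j$ is fully matched, it therefore stays fully matched. In particular,
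$$z_j^\tau>0\ \Longrightarrow\ \sum_i\pi_{ij}^\tau=1.\tag{3}$$

Let $e_i^\tau=\sum_j(f_{ij}^\tau-\pi_{ij}^\tau)$. Substitution gives $\exp((u_i^{\tau+1}-u_i^\tau)/\eta)=1-e_i^\tau$. Hence
$$\sum_\tau e_i^\tau\le u_i^0/\eta\le g_i^*/\eta+H_i.\tag{4}$$

The numbers $(f_{ij}^\tau)_j$ and $e^{-u_i^\tau/\eta}$ together form a probability vector of entropy at most $H_i$. This says that $u_i^\tau\le\sum_jf_{ij}^\tau(g_{ij}-z_j^\tau)+\eta H_i$. Consequently,
$$u_i^\tau+\sum_j\pi_{ij}^\tau z_j^\tau\le\sum_j\pi_{ij}^\tau g_{ij}+g_i^*e_i^\tau+\eta H_i.\tag{5}$$
At the root, the second term has mean $\mathbb E_Pz_o^\tau$, by (2) and (3).

Let $\pi,u,z$ be the averages over $0\le\tau<L$, and truncate $u,z$ at $b$. Truncation preserves $u_i+z_j\ge b-s_{ij}$, and this inequality is automatic on long edges. By (4) and (5),
$$\mathbb E_Au_o+\mathbb E_Pz_o\le\mathbb E_A\sum_j\pi_{oj}g_{oj}+\frac1L\mathbb E_A\big[g_o^*(g_o^*/\eta+H_o)\big]+\eta\,\mathbb E_AH_o.\tag{6}$$

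The degree is Poisson with mean $d^9$, so $\|H_o\|_{L^2}=O(\log d)$. Also, $g_o^*$ has the law of $(b-E^{1/d})_+$ for a standard exponential $E$. This is at most $b-1+|\log E|/d$, so $\|g_o^*\|_{L^2}=O(\log d/d)$.

The last two terms of (6) are therefore $O(\gamma)$. The first term on the right is at most $\mathbb E_Ag_o^*$, which gives the estimate for $\beta$.

**Long edges.** Let $w$ denote the mass still unmatched at a vertex, and let $W$ be the sum of $w$ over its long-edge neighbors. On long edges put
$$\pi_{ij}=\frac{w_iw_j}{\max(W_i,W_j)},$$
with $0/0=0$. The combined plan respects the unit masses.

By (2), $w_o$ has the same mean $\bar w$ on both sides. The value of $w$ depends only on the short-edge component of a vertex. With $M=d^8$, the Mecke formula thus bounds the mean long-edge mass at the root from below by
$$M\bar w^2\;\mathbb E\frac1{1+\max(\Sigma,\Sigma')}.$$
Here $\Sigma,\Sigma'$ are independent compound Poisson variables with mean $M\bar w$ and variance at most $M$. Their maximum has mean at most $M\bar w+\sqrt M$. By Jensen's inequality, the mean mass left unmatched is at most
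$$\bar w-\frac{M\bar w^2}{1+M\bar w+\sqrt M}\le\frac{1+\sqrt M}M\le2\epsilon.$$

Finally, the mean cost of the combined plan is at most
$$b(1-\bar w)-\mathbb E_A\sum_{j\text{ short}}\pi_{oj}g_{oj}+b'\bar w.$$
By (6), this is at most $\beta+O(\gamma)+(b'-b)$. ∎

### C.2 Tilting the Lengths

Let $\mathcal A_0$ be finite, and let $q$ be a distribution on $\mathcal A_0\times\mathcal Y$ with marginals $q_A,q_Y$. No constant below depends on $|\mathcal A_0|$.

**Lemma C.2.** *There is $k:\mathcal A_0\times\mathcal Y\to[\epsilon,1/\epsilon]$ with*
$$\sum_yq_Y(y)k(a,y)=\sum_aq_A(a)k(a,y)=1\tag{7}$$
*such that $\hat q=k\cdot(q_A\otimes q_Y)$ satisfies $\|\hat q-q\|_1\le4\epsilon$ and*
$$\mathbb E_{\hat q}\log k\le I(q)\le\mathbb E_q\log k+1/d.$$

*Proof.* If $\min_yq_Y(y)<\epsilon$, take $k=1$. Each label contributes at most $2\epsilon$ to $\|\hat q-q\|_1$, and $I(q)\le H(Y)\le\epsilon\log(e/\epsilon)$.

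Otherwise take $k=(1-\epsilon)q/(q_A\otimes q_Y)+\epsilon$, with $k=1$ where $q_A(a)=0$. Then $\hat q=(1-\epsilon)q+\epsilon\,q_A\otimes q_Y$. Convexity of relative entropy gives $\mathbb E_{\hat q}\log k=I(\hat q)\le I(q)$. Also, $\mathbb E_q\log k\ge I(q)+\log(1-\epsilon)$. ∎

Let $\mathrm{vol}$ be Lebesgue measure divided by $v$, so that a ball of radius $s$ has volume $s^d$. The *Poisson model for $q$* consists of two independent marked Poisson processes on $\mathbb R^d$, with intensities $\mathrm{vol}\otimes q_A$ and $\mathrm{vol}\otimes q_Y$. In this model, $\mathbb E_A$ and $\mathbb E_P$ refer to a point $o$ added at the origin with an independent mark from $q_A$ or $q_Y$.

Define the tilted lengths
$$s_{ij}=\|x_i-x_j\|\,k(a_i,y_j)^{-1/d},$$
and join $i$ to $j$ when $s_{ij}\le b'$. Edges have true length at most $R:=(d^{13}+d^{12})^{1/d}\le2$.

**Lemma C.3.** *The marked depth-$m$ neighborhood of $o$, with its tilted lengths, is within total variation $e^{-d/20}$ of that of a marked copy of $\mathbb T$. Given the unmarked tree and all its lengths, each edge of this copy has marks with law $\hat q$.*

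*Proof.* Grow a tree in $\mathbb R^d$ from $o$. For each vertex, take a fresh copy of the opposite process. Its children are the points of that copy within tilted distance $b'$.

For an $A$-vertex with mark $a$, the children with label $y$ and tilted length at most $s$ have mean count $q_Y(y)k(a,y)s^d$. By (7), the lengths form the process defining $\mathbb T$, whatever $a$ is. The labels are independent of the lengths and have law $q_Y(\cdot)k(a,\cdot)$. The same holds with the sides exchanged. Given the lengths, the marks thus form a stationary Markov chain on the tree with edge law $\hat q$.

Call it a *collision* if two nonadjacent vertices of depth at most $m$ lie within true distance $R$. Explore the Poisson graph breadth first. At each vertex, use its fresh copy to supply the part of its adjacency region that has not yet been examined. If there is no collision, no child falls in a previously examined region, and no earlier point other than the parent is adjacent to the current vertex. The two neighborhoods then agree.

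To bound collisions, enlarge the tree by keeping all points of each copy within true distance $R$. The offspring number is then Poisson with mean $V=R^d$, and the displacements are independent and uniform in a ball $B$. The size of generation $l$ has second moment at most $(V+1)^{2l}$. So the expected number of pairs of vertices is at most
$$(V+2)^{2m}\le d^{28m}\le e^{0.056d}.$$

Given the genealogy, two nonadjacent vertices differ by $U+U'+\xi$, where $U,U'$ are uniform in $B$ and the three terms are independent. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) says that $\iint\mathbf 1_{B_1}(x)\mathbf 1_{B_2}(x-x')\mathbf 1_{B_3}(x')\,dx\,dx'$ does not decrease when the sets are replaced by centered Euclidean balls of the same volumes. So $\Pr(U+U'+\xi\in B)$ is at most its value for the Euclidean unit ball with $\xi=0$.

In that case, $\Pr(\|U\|_2^2<4/5)=(4/5)^{d/2}$. When $\|U\|_2^2\ge4/5$, the set $B\cap(B-U)$ lies in a ball of radius $\sqrt{4/5}$. The collision probability is therefore at most
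$$2(4/5)^{d/2}e^{0.056d}\le e^{-d/20}.\qquad∎$$

Call a weight attached to a point *local* if it is determined by the point's position, its mark, and the configuration within distance $d$ of it. For local weights $|w_i|\le1$ and any cube $B$,
$$\operatorname{Var}\sum_{x_i\in B}w_i\le\mathrm{vol}(B)\big(1+2(2d)^d\big)\le\mathrm{vol}(B)(3d)^d.\tag{8}$$
This follows from the two-point Mecke formula, in which pairs at distance more than $2d$ contribute nothing to the variance.

**Lemma C.4.** *The Poisson model has local potentials $\phi_i,\psi_j\in[-2,2]$ and a local partial plan $\pi$ supported on pairs at distance at most $2$. Their construction commutes with translations and point reflections, and they satisfy the following.*

*(a) For all pairs,*
$$\|x_i-x_j\|\ge\phi_i+\psi_j+\tfrac1d\log k(a_i,y_j).$$
*Moreover, $\mathbb E_A\phi_o+\mathbb E_P\psi_o\ge\beta-O(\gamma)$.*

*(b) The measure $q^0(a,y)=\mathbb E_A\sum_j\pi_{oj}\mathbf 1[a_o=a,\,y_j=y]$ satisfies $q^0\le q$ and has mass $1-O(\epsilon)$. Moreover,*
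$$\mathbb E_A\sum_j\pi_{oj}\|x_o-x_j\|\le\beta+I(q)/d+O(\gamma).$$

*Proof.* Apply Lemma C.1 to the tilted graph. The output is local because $2m\le d$. By Lemma C.3, expectations of bounded quantities at the root can be computed on the tree with error $O(e^{-d/20})$.

(a) The inequality $s_{ij}\ge b-u_i-z_j$ also holds for non-edges. Multiply it by $k^{1/d}$ and use $1+\frac1d\log k\le k^{1/d}\le\epsilon^{-1/d}$. This gives the claimed inequality with
$$\phi_i=b-\frac{b-1}d\log\frac1\epsilon-\epsilon^{-1/d}u_i,\qquad\psi_j=-\epsilon^{-1/d}z_j.$$
Each of $b-1$, $\epsilon^{-1/d}-1$ and $b-\beta$ is $O(\log d/d)$. So the two means sum to $\beta-O(\log^2d/d^2)$.

(b) On the tree, the plan depends only on the lengths. Its mark measure is therefore $\hat q$ times a number in $[1-2\epsilon,1]$. Its mean true cost is its mean tilted cost times
$$\mathbb E_{\hat q}k^{1/d}\le1+I(q)/d+O(\log^2d/d^2).$$
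In the Poisson model we thus obtain the cost bound, with a mark measure $q'$ satisfying $\|q'-q\|_1=O(\epsilon)$. Multiply the plan on pairs with marks $(a,y)$ by $\min(1,q(a,y)/q'(a,y))$. The new mark measure is $q^0=\min(q,q')$. ∎

### C.3 Matching the Leftover Mass

**Lemma C.5.** *Let $C$ be a cube with $N=\mathrm{vol}(C)\to\infty$. There is a partial plan between the Poisson points in $C$ that moves mass $Nq(a,y)+O_P(\sqrt N)$ between each pair of marks $(a,y)$, and w.h.p. costs at most $N(\beta+I(q)/d+O(\gamma))$.*

*Proof.* Keep the pairs from Lemma C.4 with both ends in $C$. By (8), their cost satisfies the claimed bound w.h.p. We show that the leftover mass can be matched, with the right marks, at cost $O(N/d^2)$.

**Balancing the labels.** In the plan on all of $\mathbb R^d$, the mean mass sent from $(x,a)$ to $(x',y)$ has a density $f_{ay}(x-x')$ with respect to $\mathrm{vol}\otimes\mathrm{vol}$. Its integral is $q^0(a,y)$. Reflection through $(x+x')/2$ shows that $f_{ay}$ is even. For $x\in C$, put
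$$q_x^1(a,y)=q(a,y)-\int_Cf_{ay}(x-x')\,\mathrm{vol}(dx')\ge0.$$
The leftover $A$-mass with mark $a$ has mean density $\sum_yq_x^1(a,y)$. By evenness, the leftover $P$-mass with label $y$ has mean density $\sum_aq_x^1(a,y)$.

Split the leftover mass of an $A$-point $(x,a)$ between the two labels in proportion to $q_x^1(a,\cdot)$. If both values vanish, there is almost surely nothing to split. Let $\mu_y$ be the $A$-mass assigned to $y$, and let $\nu_y$ be the leftover $P$-mass with label $y$.

Both measures have local weights, and $\mathbb E\mu_y=\mathbb E\nu_y$ exactly, including near the boundary. At distance more than $2$ from the boundary, $q_x^1=q-q^0$. Hence $\nu_y(C)\le(O(\epsilon)+o_P(1))N$.

**Cost.** Apply Lemma B.1 to $\mu_y,\nu_y$ with $\lambda_{l^*}\in[24d,48d)$. Its first term is w.h.p. $O(d^2\epsilon N)=O(N/d^2)$.

A cube $B$ of side $\lambda$ has $\mathrm{vol}(B)\ge(\lambda/2)^d$. So (8) gives
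$$\mathbb E|\mu_y(B)-\nu_y(B)|\le2\,\mathrm{vol}(B)(6d/\lambda)^{d/2}.$$
The term of Lemma B.1 at level $l^*-l$ therefore has mean at most
$$192\,d^2\,2^{-d}\,2^{-l(d/2-1)}N.$$

For fixed $l$, this term is a sum of order $N$ variables with bounded second moments, each dependent on boundedly many others. So it equals its mean plus $o_P(N)$. Markov's inequality makes the sum over large $l$ an arbitrarily small multiple of $N$, with probability arbitrarily close to one. The total cost is thus w.h.p. $O(N/d^2)$.

**Marks.** Consider the $A$-mass with mark $a$ that is either sent to label $y$ in the first plan or assigned to $\mu_y$. It is a sum of local weights with mean exactly $Nq(a,y)$. By (8), it equals $Nq(a,y)+O_P(\sqrt N)$. At most $|\mu_y(C)-\nu_y(C)|=O_P(\sqrt N)$ of it stays unmatched. ∎

### C.4 Proof of Theorem 3.2

**Discretization.** Fix $Q\in\mathcal F$ and a small $\alpha>0$. Partition $\mathcal A$ into finitely many cells with $P$-null boundaries, and write $[a]\in\mathcal A_0$ for the cell of $a$. Partition $\mathcal X$ into equal dyadic cubes $C$. Let $\rho_C$ be the average of $\rho$ on $C$, and let $q_C$ be the law under $Q$ of $([A],Y)$ given $X\in C$. We omit cubes with $P(C):=P(X\in C)=0$.

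We can choose these partitions so that all cells and cubes have diameter at most $\alpha$, and the following two properties hold. First, the law $\tilde Q$ with density $\rho_Cq_C$ on each $C$ is within total variation $\alpha$ of the law of $(X,[A],Y)$ under $Q$. Second,
$$\Big|\sum_CP(C)\rho_C^{-1/d}-Z\Big|\le\alpha,\qquad\Big|\sum_CP(C)\rho_C^{-1/d}I(q_C)-ZJ(Q)\Big|\le\alpha.\tag{9}$$
To see this, first refine $\mathcal A$ along nested partitions with vanishing diameters. By martingale convergence, the information between $[A]$ and $Y$ given $x$ tends to $I(Q_x)$. Then refine the cubes, using Lebesgue differentiation. Bounded convergence applies at both steps.

Couple each observed record, with $a$ replaced by $[a]$, to a record from the corresponding marginal of $\tilde Q$. Do so independently, with disagreement probability at most $\alpha$. Then add or delete $O_P(\sqrt n)$ of the new records so that the two new sample sizes are independent Poisson variables with mean $n$.

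Call a record *shared* if it is unchanged by these steps. Each of the four samples has at most $(\alpha+o_P(1))n$ unshared records. After dividing lengths by $h_n\rho_C^{-1/d}$, the new records in $C$ form the Poisson model for $q_C$ on a cube of volume $nP(C)$. For each cube separately, we extend this model to $\mathbb R^d$ using independent auxiliary points.

**Part (a).** Apply Lemma C.5 in each cube and divide all masses by $n$. This gives a partial plan $\tilde\pi$ on the new samples that leaves mass $O_P(n^{-1/2})$ unmatched. By (9), w.h.p.
$$c(\tilde\pi)\le Zh_n\big(\beta+J(Q)/d+O(\gamma)\big)+O(\alpha)h_n.$$

Let $\pi^0$ be its restriction to pairs of shared records. For any plan, let $\partial\pi$ be its $A$-feature marginal minus its $P$-feature marginal. Let $S$ and $\tilde S$ be the corresponding differences for the full observed and new samples, with mass $1/n$ per record. The observed masses left unmatched by $\pi^0$ have equal totals, and their difference is
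$$S-\partial\pi^0=(S-\tilde S)+(\tilde S-\partial\tilde\pi)+\partial(\tilde\pi-\pi^0).$$
The last term has seminorm at most $c(\tilde\pi)-c(\pi^0)$. So $\pi^0$ extends to a coupling $\pi$ of the observed samples with
$$c(\pi)\le c(\tilde\pi)+\|S-\tilde S\|_*+O_P(n^{-1/2}).$$
By Lemma B.2 and Markov's inequality, the last two terms total at most $2\alpha^{1/4}n^{-1/d}$, with probability at least $1-C_d\alpha^{1/4}-o(1)$.

The masses that $Q_\pi$ and $Q$ give to the sets $C\times[a]\times\{y\}$ differ by $O(\alpha)+o_P(1)$ in total. For all sufficiently small $\alpha$, both conclusions of (a) therefore hold with probability at least $1-C_d\alpha^{1/4}-o(1)$. The event in (a) does not depend on $\alpha$, so its probability tends to one.

**Part (b).** We need only consider couplings with $c(\pi)\le2Zh_n$. Uniformly over these, pairs whose ends lie in different cubes carry mass $o_P(1)$. Indeed, each such pair either has length at least $\sqrt{h_n}$ or starts within $\sqrt{h_n}$ of a cube boundary.

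Let $k_C$ be the kernel of Lemma C.2 for $q_C$. For $x\in C$, put
$$w(x)=\rho_C^{-1/d}\,\mathbf 1[\rho_C\ge\alpha],\qquad F(x,a,y)=w(x)\log k_C([a],y).$$
Both functions are zero on omitted cubes. For shared records in the same cube, Lemma C.4(a) gives
$$\|x_i^A-x_j^P\|/h_n\ge w(x_i^A)\phi_i+w(x_j^P)\psi_j+F(x_i^A,a_i,y_j)/d.$$
Each term on the right is $O(\alpha^{-1/d})$, and all other pairs carry mass $O(\alpha)+o_P(1)$. Summing against $\pi$, we get, uniformly in $\pi$,
$$\frac{c(\pi)}{h_n}\ge\frac1n\sum_iw(x_i)\phi_i+\frac1n\sum_jw(x_j)\psi_j+\frac{\mathbb E_{Q_\pi}F}d-O(\alpha^{1-1/d})-o_P(1).$$
Here the two sums run over the new samples.

Cubes with $\rho_C<\alpha$ contribute at most $\alpha^{1-1/d}$ to either sum in (9). By (8), (9) and Lemma C.4(a), the first two terms above total at least
$$Z(\beta-O(\gamma))-O(\alpha^{1-1/d})-o_P(1).$$
By (9) and Lemma C.2,
$$\mathbb E_QF\ge Z\big(J(Q)-1/d\big)-O(\alpha^{1-1/d}).$$

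Fix $\alpha$ with $\alpha^{1-1/d}\le Z\gamma$. The function $F$ is bounded and continuous $Q$-almost everywhere. So there is $\delta>0$ such that $D(Q',Q)\le\delta$ implies $\mathbb E_{Q'}F\ge\mathbb E_QF-Z\gamma$. Combining these estimates proves (b). ∎

### C.5 Proofs of Theorem 3.3 and the Corollaries

*Proof of Theorem 3.3.* We first show that w.h.p.
$$\big|\Delta_n/(Zh_n)-\beta\big|\le C_0\gamma.$$
The upper bound is Theorem 3.2(a) with $Q=P^\perp$. For the lower bound, cover $\mathcal F$ by finitely many open balls from Theorem 3.2(b). By Lemma 3.1, the law induced by an optimal coupling lies in one of them w.h.p. Now use $J\ge0$.

For $t\le1$, it follows that w.h.p.
$$\big|r/(Zh_n)-\beta-t/d\big|\le C_1\gamma\tag{10}$$
for an absolute constant $C_1$. Set $\varepsilon_d=(C_0+C_1+1)d\gamma$, and take $d_0$ large enough that $\varepsilon_d\le1-\log2$. By Lemma 3.1, we may replace $W_n$ by $\{Q_\pi:c(\pi)\le r\}$.

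If $t\le\varepsilon_d$, the first inclusion is part of Lemma 3.1. If $\varepsilon_d<t\le1$, apply Theorem 3.2(a) and (10) to a finite $\delta$-net of $K(t-\varepsilon_d)$, for each $\delta>0$.

For the second inclusion, fix $\delta>0$. The members of $\mathcal F$ at distance at least $\delta$ from $K(t+\varepsilon_d)$ form a compact set. By Theorem 3.2(b) and (10), this set is covered by finitely many open balls that w.h.p. contain no $Q_\pi$ with $c(\pi)\le r$. These balls and the open $\delta$-neighborhood of $K(t+\varepsilon_d)$ together cover a neighborhood of $\mathcal F$. By Lemma 3.1, that neighborhood w.h.p. contains every such $Q_\pi$. Hence every such $Q_\pi$ is within $\delta$ of $K(t+\varepsilon_d)$.

For $t>1$, both information balls equal $\mathcal F$. The claim follows from the case $t=1$, monotonicity in $r$, and Lemma 3.1. ∎

*Proof of Corollary 4.1.* The first and third claims follow from Theorem 3.3. The second follows from Theorem 3.2(b) with $Q=P$, together with (10) and Lemma 3.1. ∎

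*Proof of Corollary 4.2.* By Theorem 3.3 and uniform continuity of $\ell$, the robust loss lies between $R_{t-\varepsilon_d}(\theta)-o_P(1)$ and $R_{t+\varepsilon_d}(\theta)+o_P(1)$, uniformly in $\theta$.

The functional $J$ is convex on $\mathcal F$, since $I(Q_x)=\mathrm{KL}(Q_x\|P_x^\perp)$. So for $0\le t_1<t_2$, mixing any member of $K(t_2)$ with weight $1-t_1/t_2$ of $P^\perp$ gives a member of $K(t_1)$. Hence
$$0\le R_{t_2}-R_{t_1}\le B\,(t_2-t_1)/t_2.$$
Apply this to the pairs $(t,\,t+\varepsilon_d)$ and $(\max(t-\varepsilon_d,0),\,t)$. ∎
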